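# A performance bound for greedy submodular maximization beyond the Nemhauser–Wolsey relaxation and its guarantees for coverage problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When a monotone submodular function is maximized greedily under a cardinality constraint, any upper bound on the optimum gives a performance bound for the greedy solution. The extended greedy curvature of Welikala, Cassandras, Lin and Antsaklis is one such upper bound, and several later ones refine the same inequalities of Nemhauser and Wolsey. This paper proposes a deterministic performance bound built on a larger family of inequalities. It holds under the same assumptions and is never worse than the extended greedy curvature bound. It tends to 1 on instances where that bound and its refinements tend to $1-1/e$.

On every coverage function, the new bound attains a fraction arbitrarily close to a constant $\rho^*\in(0.78,0.79)$ of the performance bound given by the coverage linear program. The earlier bounds cannot guarantee the fraction $0.68$. No bound that is valid for all monotone submodular functions can guarantee more than $\rho^*$ with polynomially many evaluations. If validity is required only for $(k+1)$-alternating functions, which include the multi-agent coverage objective, the fraction $1-2/\sqrt k$ is attained. For fixed accuracy and fixed $k$, the number of evaluations is of the same order as that of the greedy run, although the constant is large.

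**Keywords:** Submodular maximization; Greedy algorithms; Performance bounds; Multi-agent coverage

## 1. Introduction

In sensor placement, data summarization and many other selection problems, an option is worth less when more options have already been selected. Such objectives are called *submodular*. Choosing the best $N$ out of $M$ options is NP-hard, and the usual remedy is a greedy algorithm. For a normalized monotone submodular function $f$, the greedy solution $Y^G$ and an optimal solution $Y^*$ satisfy $f(Y^G)/f(Y^*)\ge\beta_f\triangleq1-(1-1/N)^N$ (Nemhauser, Wolsey, & Fisher, 1978).

A *performance bound* is a number $\beta\le f(Y^G)/f(Y^*)$. Since $\beta_f$ is tight in the worst case, a better bound must depend on the instance. Early bounds of this kind use curvature measures (Conforti & Cornuéjols, 1984; Liu, Chong, & Pezeshki, 2018; Wang, Moran, Wang, & Pan, 2016). Welikala, Cassandras, Lin, and Antsaklis (2022, Theorem 1) obtained a bound $\beta_u$ by continuing the greedy algorithm past its $N$th iteration. Other computable bounds are due to Balkanski, Qian, and Singer (2021), Chakrabarty and Cote (2023) and Zhang, Tang, and Tang (2026).

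These four methods all bound $f(Y^*\cup T)$ for suitable base sets $T$, and so they pay for the value that $T$ adds to $Y^*$. Zhang et al. recover the part of this value that no other option can supply, but that part may vanish on a large ground set. Our starting point is that more can be recovered by comparing several base sets with their union. If the union is much more valuable than $Y^*$, then the base sets must add substantial value to $Y^*$.

We develop this observation into performance bounds $\beta_k$, $k\ge1$. The bound $\beta_1$ needs no assumption beyond those of $\beta_u$. To compare methods over a whole class of problems, we consider coverage functions and the value $L^*\ge f(Y^*)$ of their linear programming relaxation. We ask for which factors $\rho$ a method that only evaluates $f$ achieves $\beta\ge\rho f(Y^G)/L^*$ on every coverage function. The following answers are proved below.

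| Method | Valid for | Factor $\rho$ on coverage functions |
|---|---|---|
| $\beta_u$, with all its terms | all polymatroid functions | exactly $1-1/e$ |
| Nemhauser–Wolsey relaxation and the refinements in Section 3.3 | all polymatroid functions | below $0.68$ |
| $\beta_1$ | all polymatroid functions | any $\rho<\rho^*$, where $0.78<\rho^*<0.79$ |
| Any method with polynomially many evaluations | all polymatroid functions | at most $\rho^*$ |
| $\beta_k$ | $(k+1)$-alternating functions | at least $1-2/\sqrt k$ |

Section 2 fixes the notation, and Section 3 reviews the existing bounds. Section 4 constructs the new bound and proves that $\rho^*$ is optimal. Section 5 treats multi-agent coverage, and Section 6 concludes.

## 2. Preliminaries

Let $X$ be a ground set of size $M$, and let $f:2^X\to\mathbb R_{\ge0}$ be not identically zero. We write $\Delta f(S|T)\triangleq f(S\cup T)-f(T)$ and omit the braces around single elements. For $w:X\to\mathbb R_{\ge0}$, $\operatorname{top}_N(w)$ is the sum of the $N$ largest values of $w$. The cost of a method is its number of exact evaluations of $f$, on sets of any size.

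**Definition 1.** The function $f$ is a *polymatroid* function if $f(\emptyset)=0$ and $\Delta f(x|S)\ge\Delta f(x|T)\ge0$ for all $x\in X$ and $S\subseteq T\subseteq X$.

**The problem and its greedy solution.** Given a polymatroid function $f$ and $1<N<M$, we consider

$$Y^*\in\arg\max_{Y\in\mathscr I^N}f(Y),\qquad\mathscr I^N\triangleq\{Y\subseteq X:|Y|\le N\}.\tag{1}$$

The greedy algorithm starts from $Z^0=\emptyset$ and sets $Z^i=Z^{i-1}\cup\{z^i\}$, where $z^i\notin Z^{i-1}$ maximizes $\Delta f(\cdot|Z^{i-1})$. We run it for $K$ iterations, $N\le K\le M$, and put $Y^G=Z^N$. The analysis of Nemhauser et al. (1978), recalled in Section 3.2, gives

$$f(Z^b)\ge\big[1-(1-1/N)^b\big]f(Y^*),\qquad1\le b\le N.\tag{2}$$

**Alternating functions.** For $T\subseteq X$, define functions of $A\subseteq X$ by $h_T(A)\triangleq\mathbf 1\{A\cap T\ne\emptyset\}$ and $\bar h_T\triangleq1-h_T$. Möbius inversion of $C\mapsto f(X)-f(X\setminus C)$ gives unique real weights $\mu(A)$, $A\ne\emptyset$, such that

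$$f(S)=\langle h_S\rangle,\qquad\text{where }\ \langle\chi\rangle\triangleq\sum_{A\ne\emptyset}\mu(A)\chi(A).\tag{3}$$

These weights may be negative. They are used only in the analysis.

A *cell of rank* $p\ge0$ is a product $h_{C_1}\cdots h_{C_p}\bar h_T$ with arbitrary sets $C_1,\dots,C_p,T$. Since $\bar h_T\bar h_{T'}=\bar h_{T\cup T'}$, ranks add when cells are multiplied. Let $\mathscr C[p,p']$ be the cone of nonnegative combinations of cells with ranks from $p$ to $p'$. It is finitely generated and hence closed. For $p\ge1$, expanding the product gives

$$\langle h_{C_1}\cdots h_{C_p}\bar h_T\rangle=\sum_{I\subseteq\{1,\dots,p\}}(-1)^{|I|+1}f\Big(T\cup\bigcup_{i\in I}C_i\Big).\tag{4}$$

**Definition 2** (Choquet, 1954). A function with $f(\emptyset)=0$ is *$r$-alternating* if (4) is always nonnegative for $1\le p\le r$. It is a *coverage function* if $\mu\ge0$.

The case $p=1$ of this condition is monotonicity, and $p=2$ adds submodularity. Thus the 2-alternating functions are exactly the polymatroid functions. A coverage function is $r$-alternating for every $r$. With $y(A)\triangleq\sum_{x\in A}y_x$, its linear programming relaxation has the value

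$$L^*\triangleq\max\Big\{\sum_{A\neq\emptyset}\mu(A)\min\{1,y(A)\}:y\ge0,\ y(X)\le N\Big\}\ge f(Y^*).\tag{5}$$

Truncating each $y_x$ at 1 does not change this objective.

## 3. A review of existing performance bounds

### 3.1. Curvature bounds

The total and greedy curvatures (Conforti & Cornuéjols, 1984) are inexpensive to compute, but they help mainly when $f$ is nearly modular. Li, Van Over, Chong, and Pezeshki (2024) develop the latter for string problems. The elemental curvature (Wang et al., 2016) and the partial curvature (Liu et al., 2018) are maxima over exponentially many sets. Welikala et al. (2022) compare all four.

### 3.2. The extended greedy curvature

Every base set $T$ gives the upper bound

$$f(Y^*)\le\omega(T)\triangleq f(T)+\operatorname{top}_N\big(\Delta f(\cdot|T)\big),\tag{6}$$

which Leskovec et al. (2007) used as an online bound. Put $\alpha_0\triangleq\min_{0\le i<K}\omega(Z^i)$.

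Welikala et al. (2022) set $\beta_u=f(Y^G)/\alpha_u$. Here $\alpha_u$ is a minimum, over selected indices $i\le K$, of terms of three kinds:

$$\omega(Z^{i-1}),\qquad f(Z^{i-N})+\frac{f(Z^i)-f(Z^{i-N})}{\beta_f},\qquad f(X)\ \text{ if }i=M.$$

Each term is at least $\alpha_0$. For the third kind, $f(X)=\omega(Z^{M-1})$. For the second, the greedy rule gives $\alpha_0\le f(Z^j)+N[f(Z^{j+1})-f(Z^j)]$ for $j<K$. Equivalently,

$$\alpha_0-f(Z^{j+1})\le(1-1/N)\,[\alpha_0-f(Z^j)].$$

Iterating from $j=i-N$ proves the claim, and iterating from $j=0$ proves (2). Hence $\alpha_0\le\alpha_u$.

### 3.3. The Nemhauser–Wolsey relaxation and its refinements

Using all base sets together gives the relaxation of Nemhauser and Wolsey (1981),

$$\alpha_{NW}\triangleq\max_{y\in[0,1]^X,\ y(X)\le N}\ \min_{T\subseteq X}\Big[f(T)+\sum_xy_x\Delta f(x|T)\Big]\le\alpha_0.\tag{7}$$

Chakrabarty and Cote (2023) construct dual solutions, whose values are at least $\alpha_{NW}$. The method DUAL of Balkanski et al. (2021) improves (6) using the values of prefixes of the sorted ground set.

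The strongest bound of Zhang et al. (2026, program (16)) modifies (7), for a chosen family of base sets, in two ways. Each term $y_x\Delta f(x|T)$ is replaced by a variable no larger than it, and the sum of these variables over a prefix $V$ of the ground set is capped by $\Delta f(V|T)$. In addition, $\sum_{x\in T}(1-y_x)\Delta f(x|X\setminus x)$ is subtracted.

These bounds share the following limitation.

**Lemma 1.** *Let $F$ be a bounded, nondecreasing, concave sequence with $F(0)=0$. Put $\Delta_i=F(i+1)-F(i)$ and $f(S)=F(|S|)$. For fixed $N$ and $M\to\infty$, every upper bound in Sections 3.2 and 3.3, with any base sets, is at least $\omega_F-o(1)$, where $\omega_F\triangleq\inf_i[F(i)+N\Delta_i]$.*

**Proof.** Boundedness and concavity give $F(M)\ge\omega_F-o(1)$, $M\Delta_{M-1}\to0$ and $i\Delta_i\le\sup F$. At $y\equiv N/M$, a base set of size $i$ contributes $F(i)+N(1-i/M)\Delta_i$ to (7). This is at least $\omega_F-o(1)$, uniformly in $i$, which settles $\alpha_{NW}$ and every bound above it.

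For a base set of size $i$, DUAL returns $\min\{F(i)+N\Delta_i,F(M)\}$. In the program of Zhang et al., keep $y\equiv N/M$ and give the variable of each $x\notin T$ the value

$$\min\Big\{\frac{N\Delta_i}M,\ \frac{F(M)-F(i)}{M-i}\Big\}.$$

The prefix caps hold by concavity, and the subtracted term is at most $M\Delta_{M-1}$. ∎

### 3.4. The coverage relaxation

For explicitly given location and coverage problems, (5) is a classical upper bound (Ageev & Sviridenko, 2004; Cornuéjols, Fisher, & Nemhauser, 1977). Since $\min\{1,y(A)\}\le h_T(A)+\bar h_T(A)y(A)$, every coverage function satisfies $L^*\le\alpha_{NW}$. However, (5) involves up to $2^M-1$ weights, which an evaluation of $f$ does not display. Filmus, Schwartz, and Smal (2024) recover the weights of small sets by Möbius inversion and solve a truncated program.

## 4. The new performance bound

The review leaves two tasks. The first is to overcome Lemma 1 without further assumptions on $f$. The second is to approach $L^*$ without knowing $\mu$. We address both by reweighting the objective and running additional greedy iterations on it.

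### 4.1. Preliminary results

**Definition 3.** A pair $(\lambda,\nu)$ of functions on $2^X$ is a *certificate of level* $k\ge1$ if

$$\lambda\in\mathscr C[0,k-1],\qquad\lambda+\nu-1\in\mathscr C[0,k],\qquad\nu\in\mathscr C[1,k+1].$$

The corresponding reweighted objective is $f_\lambda(S)\triangleq\langle\lambda h_S\rangle$.

**Lemma 2.** *Let $f$ be $(k+1)$-alternating and let $(\lambda,\nu)$ have level $k$. Then $f_\lambda$ is a polymatroid function, and*

$$f(Y^*)\le\langle\nu\rangle+\max_{S\in\mathscr I^N}f_\lambda(S)\le\langle\nu\rangle+\operatorname{top}_N\big(x\mapsto f_\lambda(x)\big).\tag{8}$$

**Proof.** We have $f_\lambda(\emptyset)=0$, together with the identities

$$\begin{aligned}
\Delta f_\lambda(x|S)&=\langle\lambda h_x\bar h_S\rangle,\\
\Delta f_\lambda(x|S)-\Delta f_\lambda(x|S\cup T)&=\langle\lambda h_xh_T\bar h_S\rangle,\\
\langle\nu\rangle+f_\lambda(S)-f(S)&=\langle\nu\bar h_S+(\lambda+\nu-1)h_S\rangle.
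\end{aligned}$$

Each function inside the brackets on the right lies in $\mathscr C[1,k+1]$, so all three quantities are nonnegative. The last inequality in (8) is the subadditivity of $f_\lambda$. ∎

The level 1 pair $(\bar h_T,h_T)$ reproduces (6). To obtain other certificates, let $0<u<v$ and $g=v/(v-u)$, and define

$$\lambda_{u,v}(t)\triangleq ge^{-ut},\qquad\nu_{u,v}(t)\triangleq1-ge^{-ut}+(g-1)e^{-vt}.\tag{9}$$

Two integrations by parts give

$$\nu_{u,v}(t)=g\int_0^v\Big(\min\{s,u\}-\frac{su}v\Big)t^2e^{-st}\,ds\ \ge\ 1-(1+ut)e^{-ut}.\tag{10}$$

The integrand is nonnegative, and the last expression is the contribution of $[0,u]$.

**Lemma 3.** *Let $T_1,\dots,T_n\subseteq X$.*

*(a) If $n\ge2$, the following pair has level 1:*

$$\lambda=\frac1{n-1}\sum_i\bar h_{T_i},\qquad\nu=\frac1{n-1}\Big(\sum_ih_{T_i}-h_{T_1\cup\dots\cup T_n}\Big).$$

*(b) If $t=\sum_iw_ih_{T_i}$ with $w_i\ge0$, then $(\lambda_{u,v}(t),\nu_{u,v}(t))$ has level 1.*

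*(c) Let $m=\sum_ih_{T_i}$. Suppose $\theta:\mathbb Z_{\ge0}\to[0,1]$ satisfies $\theta(0)=1$ and $\theta(p)=0$ for $p\ge k$. Then $(\theta(m),1-\theta(m))$ has level $k$.*

**Proof.** (a) We have $(n-1)\nu=\sum_{i\ge2}h_{T_i}h_{T_1\cup\dots\cup T_{i-1}}$ and $(n-1)(\lambda+\nu-1)=\bar h_{T_1\cup\dots\cup T_n}$.

(b) For $s\ge0$,

$$e^{-st}=\prod_i\big[e^{-sw_i}+(1-e^{-sw_i})\bar h_{T_i}\big]\in\mathscr C[0,0].$$

This covers $\lambda$ and $\lambda+\nu-1=(g-1)e^{-vt}$. Since $t^2\in\mathscr C[2,2]$, (10) gives $\nu\in\mathscr C[2,2]$.

(c) Listing which of the sets $T_i$ meet $A$ writes $\mathbf 1\{m=p\}$ as a sum of cells of rank $p$. Listing the first $k$ sets that meet $A$ writes $\mathbf 1\{m\ge k\}$ as a sum of cells of rank $k$. Hence $\theta(m)\in\mathscr C[0,k-1]$ and $1-\theta(m)\in\mathscr C[1,k]$. ∎

We next define the constant that measures the strength of the certificates in (b). Let $\pi$ range over the finitely supported probability distributions on pairs $0<u<v$, and set

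$$\Theta_{u,v}(t)\triangleq\frac{\nu_{u,v}(t)+t\lambda_{u,v}(t)}{\min\{1,t\}},\quad c_\pi\triangleq\sup_{t>0}\mathbb E_\pi\Theta_{u,v}(t),\quad c^*\triangleq\inf_\pi c_\pi,\quad\rho^*\triangleq\frac1{c^*}.\tag{11}$$

The *profile* of a finite measure $\xi$ on $(0,\infty)$ is the function $\phi(s)\triangleq\int\frac{1-e^{-st}}{\min\{1,t\}}\,d\xi(t)$. Substituting (9) gives

$$\int\Theta_{u,v}\,d\xi=g\,[\phi(u)+\phi'(u)]-(g-1)\phi(v).\tag{12}$$

**Lemma 4.** *We have $1.269<c^*<1.281$, and hence $0.78<\rho^*<0.79$. The distribution concentrated at $(u,v)=(3/4,9/2)$ has $c_\pi<1.281$.*

**Proof.** For this pair, the numerator of $\Theta_{u,v}$ is

$$\kappa(t)=1+1.2(t-1)e^{-3t/4}+0.2e^{-9t/2}.$$

For $t\ge1$, we have $\kappa(t)\le1+1.6e^{-7/4}+0.2e^{-9/2}<1.2803$.

On $[0,1]$, the sign of $\kappa''$ is that of the convex function $4.05e^{-15t/4}+0.675t-2.475$. This function is positive at $0$ and negative at $2/9$ and at $1$. So $\kappa$ is convex on $[0,t_0]$ and concave on $[t_0,1]$ for some $t_0<2/9$. We have $\kappa(2/9)=0.28352\ldots$ and $\kappa'(2/9)=1.27722\ldots$, so the tangent at $2/9$ has a negative intercept. Hence $\kappa(t)\le1.278t$ on $[t_0,1]$. Convexity and $\kappa(0)=0$ extend this inequality to $[0,t_0]$.

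For the lower bound, let $\xi$ have mass $3/2$ at $1/4$ and mass $1$ at $7/3$. Its profile is $\phi(s)=7-6e^{-s/4}-e^{-7s/3}$. The tangent to $\phi$ at $5.08$ has intercept $3.17498\ldots$ and slope $0.42126\ldots$. Let $G$ equal this tangent on $[0,5.08]$ and equal $\phi$ afterwards. Then $G$ is concave and $G\ge\phi$.

We claim that $G\le\phi+\phi'$. It suffices to show that

$$D(s)=7-\tfrac92e^{-s/4}+\tfrac43e^{-7s/3}-3.175-0.4213s$$

is positive on $[0,5.08]$. The function $D''$ changes sign once, from positive to negative, at $s_1\approx1.56$. Since $D(0.78)>0.009$ and $0<D'(0.78)<0.001$, convexity gives $D>0$ on $[0,s_1]$. Concavity and $D(5.08)>0.4$ give $D>0$ on $[s_1,5.08]$.

By (12) and the concavity of $G$, every pair $(u,v)$ satisfies

$$\int\Theta_{u,v}\,d\xi\ge gG(u)-(g-1)G(v)\ge G(0).$$

The total mass of $\xi$ is $5/2$, so $c^*\ge G(0)/2.5>1.269$. ∎

The following procedure generates certificates. A *schedule* specifies a block size $b$, a number of rounds $r$, and the certificate used in each round. Put $\eta\triangleq1-(1-1/N)^b$.

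> **Algorithm 1 (reweighted greedy blocks).** For $j=1,\dots,r$:
>
> 1. Form the certificate $(\lambda_j,\nu_j)$ from $T_1,\dots,T_{j-1}$, as the schedule prescribes.
> 2. Run $b$ greedy iterations on $f_{\lambda_j}$, starting from $\emptyset$, and call the result $T_j$.
> 3. Set $U_j=\langle\nu_j\rangle+f_{\lambda_j}(T_j)/\eta$.
>
> Return $\min_jU_j$.

Different blocks may overlap. If the certificates have level $k$ and $f$ is $(k+1)$-alternating, then Lemma 2 and (2), applied to $f_{\lambda_j}$, give $U_j\ge f(Y^*)$.

Both schedules below use $b=\max\{1,\lfloor\epsilon N\rfloor\}$ for some $\epsilon\in(0,1]$. Since $b/N-\binom b2/N^2\le\eta\le b/N$, we have

$$b/N\ge\epsilon/2,\qquad(1-\epsilon/2)\,b/N\le\eta\le b/N.\tag{13}$$

**The exponential schedule.** Fix $\pi$ and $\epsilon\in(0,1/5)$. Let $\lambda_\pi$ and $\nu_\pi$ be the $\pi$-averages of (9), and let $\bar u$ be the largest $u$ in the support of $\pi$. Set

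$$\sigma=\frac{\epsilon^2}{4\max\{1,\bar u\}},\qquad C_\pi=\max\Big\{\lambda_\pi(0),\int_0^\infty\lambda_\pi\Big\},\qquad r=\Big\lceil\frac{C_\pi}{\epsilon\sigma}\Big\rceil.$$

Starting from $t_0\equiv0$, define functions on $2^X$ by

$$s_j=(1-\sigma)t_{j-1},\qquad(\lambda_j,\nu_j)=(\lambda_\pi(s_j),\nu_\pi(s_j)),\qquad t_j=s_j+\frac\sigma\eta h_{T_j}.$$

These certificates have level 1, by Lemma 3(b) and convexity of the cones. Denote the output by $U^{\exp}$.

The update is a conditional gradient step (Frank & Wolfe, 1956). Auxiliary objectives that average $f$ over random subsets are familiar from Calinescu, Chekuri, Pál, and Vondrák (2011) and Filmus and Ward (2012).

**Lemma 5.** *If $f$ is a coverage function, then $U^{\exp}\le(c_\pi+\epsilon)(1-\epsilon)^{-3}L^*$.*

**Proof.** Since $\mu\ge0$, the bracket $\langle\cdot\rangle$ preserves pointwise inequalities. Each $s_j$ and each $t_j$ has the form $t=\eta^{-1}\sum_iw_ih_{T_i}$, with $w_i\ge0$ and $\sum_iw_i\le1$. The vector $y=(N/b)\sum_iw_i\mathbf 1_{T_i}$ is feasible in (5), and (13) gives $t(A)\le y(A)/(1-\epsilon)$. Therefore

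$$\langle\min\{1,t\}\rangle\le L'\triangleq L^*/(1-\epsilon).$$

Let $\Lambda(t)=\int_0^t\lambda_\pi$. This function is concave and at most $C_\pi\min\{1,t\}$. By (13), $\eta\ge\epsilon/4$, so $\bar u\sigma/\eta\le\epsilon$ and $\lambda_\pi(s+\sigma/\eta)\ge(1-\epsilon)\lambda_\pi(s)$. Concavity and $\sigma\le\epsilon$ now give, pointwise,

$$\Lambda(t_j)-\Lambda(s_j)\ge(1-\epsilon)\frac\sigma\eta\lambda_jh_{T_j},\qquad\Lambda(t_{j-1})-\Lambda(s_j)\le\frac{\sigma}{1-\epsilon}s_j\lambda_j.$$

Subtracting, summing over $j$ and applying the bracket, we get

$$\sigma\sum_{j=1}^r\Big[(1-\epsilon)\frac{f_{\lambda_j}(T_j)}\eta-\frac{\langle s_j\lambda_j\rangle}{1-\epsilon}\Big]\le\langle\Lambda(t_r)\rangle\le C_\pi L'.$$

By the choice of $r$, the expression in square brackets is at most $\epsilon L'$ for some $j$. By (11), $\nu_j+s_j\lambda_j\le c_\pi\min\{1,s_j\}$. For that $j$,

$$U_j\le\frac{\langle\nu_j+s_j\lambda_j\rangle+\epsilon L'}{(1-\epsilon)^2}\le\frac{(c_\pi+\epsilon)L'}{(1-\epsilon)^2}.\qquad∎$$

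**The binomial schedule.** Fix $k\ge1$, and take $b=\max\{1,\lfloor N/\sqrt k\rfloor\}$ and $r=\lfloor kN/b\rfloor$. Let $B_s$ be binomial with $s$ trials and success probability $\eta$, and let $q_s(i)=\Pr[i+B_s<k]$. Since $\eta<1$, we have $q_s(0)>0$. With $m_j=\sum_{i\le j}h_{T_i}$, set

$$\lambda_j=\frac{q_{r-j}(m_{j-1})}{q_{r-j}(0)},\qquad\nu_j=1-\lambda_j.$$

These certificates have level $k$ by Lemma 3(c). Denote the output by $U_k^{\rm bin}$.

The potential in the next proof is in the spirit of Cover's (1965) analysis of sequential prediction. The resulting factor is a binomial counterpart of the multi-coverage ratio of Barman, Fawzi, Ghoshal, and Gürpınar (2019).

**Lemma 6.** *If $f$ is a coverage function, then $(1-2/\sqrt k)\,U_k^{\rm bin}\le L^*$.*

**Proof.** Let $\Phi_s(i)=\mathbb E\min\{k,i+B_s\}-\mathbb E\min\{k,B_s\}$. Then $\Phi_s(0)=0$ and $\Phi_0(i)=\min\{k,i\}$. Moreover,

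$$\Phi_s(i+1)-\Phi_s(i)=q_s(i),\qquad\Phi_{s+1}(i)-\Phi_s(i)=\eta\,[q_s(i)-q_s(0)].$$

With $s=r-j$, it follows that

$$\Phi_s(m_j)-\Phi_{s+1}(m_{j-1})=q_s(0)\,[\lambda_jh_{T_j}+\eta\nu_j].$$

Summing over $j$ and applying the bracket gives

$$\langle\min\{k,m_r\}\rangle=\sum_{j=1}^r\eta\,q_{r-j}(0)\,U_j\ge U_k^{\rm bin}\,\mathbb E\min\{k,B_r\},$$

because $\sum_{s<r}\eta q_s(0)=\mathbb E\min\{k,B_r\}$.

The vector $y=k^{-1}\sum_j\mathbf 1_{T_j}$ is feasible in (5), and $m_r(A)\le ky(A)$. So the left side is at most $kL^*$.

By (13) with $\epsilon=1/\sqrt k$, we have $k-1-\sqrt k/2\le r\eta\le k$. The variance of $B_r$ is at most $k$, and hence

$$\mathbb E\min\{k,B_r\}\ge\mathbb E\min\{r\eta,B_r\}=r\eta-\tfrac12\mathbb E|B_r-r\eta|\ge k-2\sqrt k.\qquad∎$$

### 4.2. The certificate based performance bound

Let $Y_i^G=Z^{(i+1)N}\setminus Z^{iN}$ be the blocks of the extended greedy run, as in Welikala et al. (2022). For $2\le n\le K/N$, define the *overlap bound*

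$$U_n^{\rm ov}\triangleq\frac1{n-1}\Big[\sum_{i=0}^{n-1}f(Y_i^G)-f(Z^{nN})+\operatorname{top}_N\Big(\sum_{i=0}^{n-1}\Delta f(\cdot|Y_i^G)\Big)\Big].\tag{14}$$

Fix $\epsilon\in(0,1/5)$ and a distribution $\pi$ with $c_\pi\le c^*+\epsilon$. This choice depends only on $\epsilon$. For $k\ge1$, define

$$\alpha_k\triangleq\min\Big\{\alpha_0,\ \min_{2\le n\le K/N}U_n^{\rm ov},\ U^{\exp},\ U_k^{\rm bin}\Big\},\qquad\beta_k\triangleq\frac{f(Y^G)}{\alpha_k},\tag{15}$$

where an empty minimum is omitted.

**Theorem 1.** *Consider problem (1), and let $\beta_u$ be computed from the same $K$ greedy iterations.*

*(a) For every polymatroid function,*

$$\beta_u\le\beta_1\le\frac{f(Y^G)}{f(Y^*)}.$$

*The same inequalities hold for $\beta_k$ if $f$ is $(k+1)$-alternating.*

*(b) For every coverage function and every $k\ge1$,*

$$\beta_k\ge\max\Big\{(1-5\epsilon)\rho^*,\ 1-\frac2{\sqrt k}\Big\}\,\frac{f(Y^G)}{L^*}.$$

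*(c) The bound $\beta_k$ is computed deterministically with $O(MK)$ evaluations of $f$. The implied constant depends only on $\epsilon$ and $k$.*

**Proof.** (a) Section 3.2 gives $\alpha_k\le\alpha_0\le\alpha_u$. It remains to see that every term of (15) is at least $f(Y^*)$. For $\alpha_0$ this is (6). The quantity $U_n^{\rm ov}$ is the right side of (8) for the certificate of Lemma 3(a), applied to $Y_0^G,\dots,Y_{n-1}^G$. The last two terms are outputs of Algorithm 1 with certificates of levels $1$ and $k$. For $k=1$, all of this uses only that $f$ is 2-alternating, that is, a polymatroid function.

(b) Apply Lemmas 5 and 6. Since $c^*>1$, we have $(1-\epsilon)^3/(c^*+2\epsilon)\ge(1-5\epsilon)\rho^*$.

(c) The greedy run and $\alpha_0$ use at most $MK$ evaluations. All the overlap bounds together use at most $(M+1)K/N$ more.

In round $j$ of either schedule, $\lambda_j$ and $\nu_j$ are functions of $h_{T_1},\dots,h_{T_{j-1}}$, and $\nu_j$ is zero when all of these are zero. Hence

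$$\lambda_j=\sum_Wa_W\bar h_W,\qquad\nu_j=\sum_Wa'_Wh_W,$$

with known coefficients, where $W$ ranges over the at most $2^{j-1}$ unions of earlier blocks. Therefore

$$f_{\lambda_j}(S)=\sum_Wa_W\Delta f(S|W),\qquad\langle\nu_j\rangle=\sum_Wa'_Wf(W).$$

Algorithm 1 thus uses at most $2^r(bM+1)$ evaluations, and $b\le N\le K$. In the exponential schedule, $r$ depends only on $\epsilon$. In the binomial schedule, (13) gives $r\le2k^{3/2}$. ∎

**Remark 1.** By Lemmas 4 and 5, the single pair $(u,v)=(3/4,9/2)$ and a small $\epsilon$ already give the factor $0.78$. Since $L^*\le\alpha_{NW}$, part (b) also shows that on every coverage function, $\beta_k$ is at least $1-2/\sqrt k$ times the performance bound obtained from (7) with all $2^M$ base sets.

**Remark 2.** The constant $2^r$ in part (c) is very large at high accuracy. The overlap bound, in contrast, costs about one extra greedy iteration per block. We do not claim that $\alpha_1$ lies below the bounds of Section 3.3 on every instance. Any of them may be added to the minimum in (15).

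### 4.3. Discussion

We first compare $\beta_1$ with the earlier bounds, and then show that $\rho^*$ cannot be improved.

Both arguments use the following observation. If $\phi$ is the profile of $\xi$, then $f(S)=\phi(|S|/N)$ is a coverage function, and $L^*$ is at most the total mass of $\xi$. To see this, for each $t$ put every element into $A$ independently with probability $1-e^{-t/N}$, and weight this distribution by $d\xi(t)/\min\{1,t\}$. The resulting weights satisfy (3). For any feasible $y$, the expectation of $\min\{1,y(A)\}$ given $t$ is at most $\min\{1,t\}$.

**Proposition 1.** *Let $\beta$ be any performance bound from Sections 3.2 and 3.3, with any base sets.*

*(a) For all $N,n\ge2$ there are polymatroid functions on which $\beta\le\beta_f+o(1)$ as $M\to\infty$, while $\beta_1\ge f(Y^G)/U_n^{\rm ov}\ge1-1/n$ for $K=nN$.*

*(b) There is a coverage instance on which $\beta<0.68\,f(Y^G)/L^*$.*

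**Proof.** (a) Let $F(i)=1-(1-1/N)^i$ for $i\le N$. Continue $F$ with slope $(1-\beta_f)/N$ up to $i=nN$, and keep it constant afterwards. Then $F$ is concave, $\omega_F=1$, and $f(S)=F(|S|)$ has $f(Y^G)=\beta_f$. Lemma 1 gives the first claim. From (14),

$$U_n^{\rm ov}\le\frac{n\beta_f-[\beta_f+(n-1)(1-\beta_f)]+n(1-\beta_f)}{n-1}=\beta_f+\frac{1-\beta_f}{n-1}.$$

Since $\beta_f>1/2$, this is at most $n\beta_f/(n-1)$.

(b) Let $\xi$ have mass $1$ at $3$ and mass $3/2$ at $\tau<1$, and let $F(i)=\phi(i/N)$. Then $L^*\le5/2$, and

$$\phi(s)+\phi'(s)=1+2e^{-3s}+\frac3{2\tau}\big[1-(1-\tau)e^{-\tau s}\big].$$

The last term increases with $s$ and tends to $\frac32(1+s)$ locally uniformly as $\tau\to0$. Hence

$$\inf_s\,[\phi(s)+\phi'(s)]\to\min_{s\ge0}\big[\tfrac52+2e^{-3s}+\tfrac32s\big]=3+\ln2.$$

Because $\phi''$ is bounded, $\omega_F\ge\inf(\phi+\phi')-O(1/N)$. Now take $\tau$ small, then $N$ large, then $M$ large. Lemma 1 and $2.5/(3+\ln2)<0.677$ give the claim. ∎

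The next proof hides a good set from the evaluations, following the method of Nemhauser and Wolsey (1978) and Vondrák (2013).

**Theorem 2.** *For every $\rho>\rho^*$ there is a constant $C$ with the following property. For all $N\ge2$ and $M\ge CN$ there is a coverage function $f$ such that, for every family of fewer than $2^N$ sets, some polymatroid function $\tilde f$ agrees with $f$ on that family and satisfies*

$$\max_{S\in\mathscr I^N}\tilde f(S)>L^*/\rho,$$

*where $L^*$ is the value (5) for $f$.*

*Consequently, a performance bound that is valid for all polymatroid functions and uses fewer than $2^N$ evaluations, including those of the greedy run, is smaller than $\rho f(Y^G)/L^*$ on $f$.*

**Proof.** Choose $0<\gamma<\gamma'<c^*$ and $\epsilon\in(0,1)$ with $(1-\epsilon)^2\gamma>1/\rho$.

*Step 1: the measure.* Each $\Theta_{u,v}$ is nonnegative and extends continuously to $[0,\infty]$, with $\Theta_{u,v}(0)=g$ and $\Theta_{u,v}(\infty)=1$. By (11), the convex hull of these functions is disjoint from the open convex set of continuous functions that are everywhere below $c^*$. The separation and Riesz theorems give a probability measure $\xi$ on $[0,\infty]$ with $\int\Theta_{u,v}\,d\xi\ge c^*$ for all $0<u<v$. Since $c^*>1$, deleting an atom at $\infty$ and renormalizing preserves these inequalities.

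If $\xi$ has an atom at $0$, move it to a small $\tau>0$. For pairs with $u\tau\le\tau^{1/3}$, we have $\Theta_{u,v}(\tau)\ge e^{-\tau^{1/3}}\Theta_{u,v}(0)$. For the other pairs, (10) gives

$$\Theta_{u,v}(\tau)\ge\frac{1-(1+\tau^{1/3})e^{-\tau^{1/3}}}\tau,$$

which tends to infinity as $\tau\to0$. We thus obtain a probability measure $\xi$ on $(0,\infty)$ with $\int\Theta_{u,v}\,d\xi\ge\gamma'$ for all pairs.

Let $\phi$ be its profile and put $f(S)=\phi(|S|/N)$, so that $L^*\le1$. The function $\phi$ is continuous and concave on $[0,\infty)$, with $\phi(0)=0$. It is smooth on $(0,\infty)$, where $\phi'>0$, and $\phi'(s)\to0$ as $s\to\infty$. Dividing (12) by $g$ gives

$$\phi(u)+\phi'(u)\ge\Big(1-\frac uv\Big)\gamma'+\frac uv\phi(v),\qquad0<u<v.\tag{16}$$

*Step 2: a tangent with intercept $\gamma$.* Letting $v\to\infty$ and then $u\to\infty$ in (16) shows that $\sup\phi\ge\gamma'$. The intercept $I(v)=\phi(v)-v\phi'(v)$ is continuous and tends to $0$ as $v\to0$. Also $I(v)\ge\phi(s)-s\phi'(v)$ for every $s$, so $I(v)>\gamma$ for large $v$. Fix $v$ with $I(v)=\gamma$, and define

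$$D(s)=\gamma+s\phi'(v)-\phi(s)\ \text{ for }s\le v,\qquad D(s)=0\ \text{ for }s\ge v.$$

Then $D$ is nonnegative and nonincreasing, and (16) gives $D\le\phi'$.

Choose $s_0>v$ with $\delta\triangleq\phi'(s_0)\le\epsilon\phi'(v)$. Write $\phi=\phi_1+\phi_2$, where both functions vanish at $0$ and

$$\phi_1'=\max\{\phi'-\delta,0\},\qquad\phi_2'=\min\{\phi',\delta\}.$$

Both are concave and nondecreasing, and $\phi_1$ is constant beyond $s_0$. The choice of $\delta$ gives $(1-\epsilon)D\le\phi_1'$. The function $\phi_1+D$ has derivative $\phi_1'(\max\{s,v\})$, so it is also concave and nondecreasing.

*Step 3: the second function.* Let $O\subset X$ have size $N$. For $S\subseteq X$, put $a=|S\cap O|/N$ and $c=|S\setminus O|/N$. Define $\tilde f(S)=\phi_2(a+c)+\psi(a,c)$, where

$$\psi(a,c)=\phi_1(c+\min\{a,\epsilon\})+(1-\epsilon)\max\{a-\epsilon,0\}\,D(c+\epsilon).$$

The derivative $\partial_a\psi$ equals $\phi_1'(a+c)$ for $a<\epsilon$ and $(1-\epsilon)D(c+\epsilon)$ for $a>\epsilon$. By Step 2, it is nonnegative and nonincreasing in both variables.

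For fixed $a\le\epsilon$, the function $\psi(a,\cdot)$ is a translate of $\phi_1$. For fixed $a>\epsilon$, it is a translate of a convex combination of $\phi_1$ and $\phi_1+D$. In both cases it is concave and nondecreasing. Hence $\tilde f$ is a polymatroid function.

Since $\phi+D$ is nondecreasing and equals $\gamma$ at $0$,

$$\tilde f(O)\ge\phi(\epsilon)+(1-\epsilon)^2D(\epsilon)\ge(1-\epsilon)^2\gamma>L^*/\rho.$$

Moreover, $\tilde f(S)=f(S)$ whenever $a\le\epsilon$ or $c\ge s_0$.

*Step 4: hiding $O$.* Let $C=4^{1/\epsilon}(s_0+1)$, and choose $O$ uniformly at random. If $|S|\ge(s_0+1)N$, then $c\ge s_0$. For any smaller $S$, a union bound over subsets of the $N$ draws gives

$$\Pr[\,|S\cap O|>\epsilon N\,]\le2^N(|S|/M)^{\epsilon N}\le2^{-N}.$$

So, for any family of fewer than $2^N$ sets, some $O$ makes $\tilde f$ agree with $f$ on the whole family.

Finally, take the family of sets that a method evaluates on $f$. The method produces the same greedy solution, greedy value and performance bound on $\tilde f$. Validity for $\tilde f$ gives the last assertion. ∎

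Taking $M=\lceil CN\rceil$ and $N$ large rules out every method with polynomially many evaluations. In particular, for large $k$ the alternation hypothesis in Theorem 1(a) cannot be dropped.

## 5. Application to multi-agent coverage problems

### 5.1. The coverage objective

Let $X$ be a set of candidate sites in a mission space $\Omega$. Events have an integrable density $R\ge0$, and an agent at site $x$ detects an event at $\zeta\in\Omega$ with probability $p(\zeta,x)$. For independent detections, the objective studied by Welikala et al. (2022) is

$$H(S)=\int_\Omega R(\zeta)\Big[1-\prod_{x\in S}\big(1-p(\zeta,x)\big)\Big]d\zeta.\tag{17}$$

It has the form (3) with

$$\mu(A)=\int_\Omega R(\zeta)\prod_{x\in A}p(\zeta,x)\prod_{x\notin A}\big(1-p(\zeta,x)\big)\,d\zeta\ge0.$$

Thus $H$ is a coverage function for all obstacle arrangements, sensing ranges and decay rates. Theorem 1 applies to it with every $k$. When $L^*=H(Y^*)$, the bounds $\beta_k$ converge to the true ratio $H(Y^G)/H(Y^*)$.

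### 5.2. A level 2 bound with no additional evaluations

Welikala and Cassandras (2024, Theorem 2) established a third-order property of $H$ and used it to estimate curvature measures. Third-order information also yields a direct bound from the greedy data alone. Let $J=K-1$, $d_i(x)=\Delta f(x|Z^i)$ and $\delta_i=d_{i-1}(z^i)$, and define

$$U^{\rm lay}\triangleq\min_{\theta\in[0,1]^J}\Big[\sum_{i=1}^J(1-\theta_i)\delta_i+\operatorname{top}_N\Big(d_J+\sum_{i=1}^J\theta_i(d_{i-1}-d_i)\Big)\Big].\tag{18}$$

This is a linear program whose coefficients are already known after $K$ greedy iterations.

**Proposition 2.** *If $f$ is 3-alternating, then $f(Y^*)\le U^{\rm lay}\le\alpha_0\le\alpha_u$.*

*Moreover, for every $n\ge2$ there are an objective of the form (17), with $N=n^2$ and detection probabilities in $\{0,1\}$, and a greedy run on it with the following properties. For every $K$, $\beta_u\le1-(1-1/n)^n$. For $K=N+1$, $f(Y^G)/U^{\rm lay}\ge n/(n+1)$.*

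**Proof.** Set

$$\lambda=\bar h_{Z^J}+\sum_i\theta_ih_{z^i}\bar h_{Z^{i-1}},\qquad\nu=1-\lambda=\sum_i(1-\theta_i)h_{z^i}\bar h_{Z^{i-1}}.$$

This pair has level 2, and the right side of (8) is the expression minimized in (18). The choice $\theta_i=\mathbf 1\{i>j\}$ gives $\omega(Z^j)$. This proves the first statement.

For the example, put $q=1-1/n$ and use disjoint regions of $\Omega$. There are $n$ groups of $n$ sites, indexed by $j=0,\dots,n-1$, followed by $N$ further sites.

- Each of the first $n-1$ sites of group $j$ sees a private region of mass $q^j$.
- The last site of group $j$ sees a private region of mass $q^{j+1}$ and a region $\Omega_j$ of mass $q^j-q^{j+1}$.
- Each further site sees all the regions $\Omega_j$ and a private region of mass $q^n$.

With ties broken in the listed order, the greedy algorithm selects the groups one after another. Hence $f(Y^G)=N(1-q^n)$. While group $j$ is being selected, every further site has marginal gain $q^j$, so $\omega(Z^i)\ge N(1-q^j)+Nq^j=N$. For $i\ge N$, we have $\omega(Z^i)=f(X)=N$. Therefore $\beta_u\le1-q^n$.

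In (18), take $\theta_i=0$ for the last site of each group and $\theta_i=1$ otherwise. The first sum is $f(Y^G)/n$. The argument of $\operatorname{top}_N$ is $q^j$ on the first $n-1$ sites of group $j$, zero on its last site, and $q^n$ on the further sites. Its $N$ largest values sum to at most $f(Y^G)$. Thus $U^{\rm lay}\le(1+1/n)f(Y^G)$. ∎

For these certificates, $\min\{1,y(A)\}\le\nu(A)+\lambda(A)y(A)$. So $L^*\le U^{\rm lay}$ for coverage functions. In the example, therefore, $f(Y^G)/L^*\to1$ while $\beta_u\le1-1/e+o(1)$. Since $\beta_u\ge\beta_f$ whenever its term with $i=N$ is included, this proves the first row of the table in Section 1.

## 6. Conclusion

For monotone submodular maximization under a cardinality constraint, we obtained a performance bound that is at least the extended greedy curvature bound and needs no further assumption. On some instances it certifies near-optimality where the Nemhauser–Wolsey relaxation and its refinements certify only $\beta_f+o(1)$. On coverage functions it attains any fraction below $\rho^*$ of the linear programming performance bound, and no generally valid method with polynomially many evaluations exceeds $\rho^*$. Higher orders of alternation, which multi-agent coverage objectives possess, raise this fraction toward 1. The comparisons in this paper are analytical. Numerical tests of the inexpensive bounds (14) and (18), and a reduction of the constants in Algorithm 1, remain to be done.

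## References

Ageev, A. A., & Sviridenko, M. I. (2004). Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3), 307–328.

Balkanski, E., Qian, S., & Singer, Y. (2021). Instance specific approximations for submodular maximization. arXiv:2102.11911.

Barman, S., Fawzi, O., Ghoshal, S., & Gürpınar, E. (2019). Tight approximation bounds for maximum multi-coverage. arXiv:1905.00640.

Calinescu, G., Chekuri, C., Pál, M., & Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 1740–1766.

Chakrabarty, D., & Cote, L. (2023). A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808.

Choquet, G. (1954). Theory of capacities. *Annales de l'Institut Fourier*, 5, 131–295.

Conforti, M., & Cornuéjols, G. (1984). Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7(3), 251–274.

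Cornuéjols, G., Fisher, M. L., & Nemhauser, G. L. (1977). Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8), 789–810.

Cover, T. M. (1965). Behavior of sequential predictors of binary sequences. In *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*.

Filmus, Y., Schwartz, R., & Smal, A. V. (2024). Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553.

Filmus, Y., & Ward, J. (2012). A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. arXiv:1204.4526.

Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 95–110.

Leskovec, J., Krause, A., Guestrin, C., Faloutsos, C., VanBriesen, J., & Glance, N. (2007). Cost-effective outbreak detection in networks. In *Proc. of the 13th ACM SIGKDD Conference* (pp. 420–429).

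Li, B., Van Over, B., Chong, E. K. P., & Pezeshki, A. (2024). On bounds for greedy schemes in string optimization based on greedy curvatures. arXiv:2404.06669.

Liu, Y., Chong, E. K. P., & Pezeshki, A. (2018). Improved bounds for the greedy strategy in optimization problems with curvature. *Journal of Combinatorial Optimization*, 37(4), 1126–1149.

Nemhauser, G. L., & Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 177–188.

Nemhauser, G. L., & Wolsey, L. A. (1981). Maximizing submodular set functions: Formulations and analysis of algorithms. *Annals of Discrete Mathematics*, 11, 279–301.

Nemhauser, G. L., Wolsey, L. A., & Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1), 265–294.

Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 265–304.

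Wang, Z., Moran, B., Wang, X., & Pan, Q. (2016). Approximation for maximizing monotone non-decreasing set functions with a greedy method. *Journal of Combinatorial Optimization*, 31(1), 29–43.

Welikala, S., & Cassandras, C. G. (2024). Performance-guaranteed solutions for multi-agent optimal coverage problems using submodularity, curvature, and greedy algorithms. arXiv:2403.14028.

Welikala, S., Cassandras, C. G., Lin, H., & Antsaklis, P. J. (2022). A new performance bound for submodular maximization problems and its application to multi-agent optimal coverage problems. *Automatica*, 144, 110493.

Zhang, L., Tang, X., & Tang, J. (2026). Data-dependent evaluations for budgeted submodular maximization. arXiv:2607.05759.
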